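\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,total={6.25in,9.49in}]{geometry}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\FBOX}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\slk}{sl}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Symmetry classes of prefix-bounded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borsik, Frank, Madarasi, and Tak\'acs characterized the existence of an integer matrix with given bounds on its row prefixes, column prefixes, entries, and total sum.
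They also proved the integer Carath\'eodory property for the convex hull of these matrices.
We extend both theorems to matrices invariant under a group $G$ of symmetries of the square.
If the row and column sums are prescribed, or if $G$ contains at most the identity and the transposition, then existence is characterized by cut inequalities with an additional parity term, and a cheapest matrix can be found in strongly polynomial time.
For every other group, the problem without prescribed sums is NP-complete.

In the tractable cases, the integer Carath\'eodory property holds for every $G$ when the entries are unrestricted.
In particular, it holds for quarter-turn symmetric alternating sign matrices, which answers a question of Madarasi.
With arbitrary entry bounds, it holds exactly for the groups that do not exchange rows and columns.
\end{abstract}

\section{Introduction}

An integer matrix is {\bf prefix-bounded} (a PBM) if the sum of every initial part of every row and column lies in a given interval.
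The basic example is the class of {\bf alternating sign matrices} (ASMs): here the matrix is square, all these sums are $0$ or $1$, and each full row and column sums to $1$.
The convex hull of the ASMs was described by Behrend and Knight~\cite{BK} and by Striker~\cite{Str}.

PBMs were introduced by Borsik, Frank, Madarasi, and Tak\'acs~\cite{BFMT}.
Their main result, Theorem~5.6 in that paper, uses four families of cut inequalities to characterize the existence of a PBM whose entries and total sum are also bounded.
This answers the question of Brualdi and Dahl~\cite{BD} of when an ASM can be obtained from a given $(0,\pm1)$-matrix by erasing non-zero entries.
They further proved that the convex hull of these PBMs has the integer Carath\'eodory property, and that one can optimize over it by network flows.

Much of the theory of ASMs concerns their eight symmetry classes, and for these the cut inequalities are not sufficient.
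For instance, there is a $3\times3$ ASM with zero diagonal, but there is no symmetric one, since its entries would have an even sum.
The closest earlier work is that of Madarasi~\cite{Mad}, who described the convex hulls of the symmetry classes of ASMs and gave strongly polynomial algorithms for optimizing over them.
He proved the integer Carath\'eodory property for every class except the quarter-turn symmetric one.
For that class he left open both this property and the weaker integer decomposition property.

We treat all symmetry groups with arbitrary prefix bounds and entry bounds.
Suppose that lower and upper bounds are given for the prefix sums, the entries, and the total sum of an $n\times n$ matrix, and call an integer matrix {\bf feasible} if it meets them.
Let $G$ be a subgroup of the symmetry group of the square, and let $P_G$ be the convex hull of the $G$-invariant feasible matrices.
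We write $\mathcal I$ for the identity and $\mathcal D$ for the transposition.
The bounds are {\bf $G$-admissible} if $G\subseteq\{\mathcal I,\mathcal D\}$, or if they prescribe the sum of every row and column.

\begin{theorem}\label{thm:main}
Let $G$ be a subgroup of the symmetry group of the square.

\smallskip\noindent{\bf (A)}
For $G$-admissible bounds, the existence of a $G$-invariant feasible matrix is characterized by the inequalities \eqref{eq:c0}--\eqref{eq:cminus}, applied to the folded system of Section~\ref{sec:fold}.
A cheapest such matrix can be found in strongly polynomial time.

\smallskip\noindent{\bf (B)}
If $G\not\subseteq\{\mathcal I,\mathcal D\}$, then the existence problem for arbitrary bounds is NP-complete.

\smallskip\noindent{\bf (C)}
If the bounds are $G$-admissible and no entry bounds are imposed, then $P_G$ is covered by unimodular simplices, and hence has the integer Carath\'eodory property.

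\smallskip\noindent{\bf (D)}
With entry bounds allowed, $P_G$ has the integer Carath\'eodory property for all $G$-admissible bounds if and only if no element of $G$ takes rows to columns.
\end{theorem}

The setting of~\cite{BFMT} is the case $G=\{\mathcal I\}$, since a rectangular matrix can be padded with forced zeros.
The setting of~\cite{Mad} is the case of the ASM bounds, for which Part (C) settles both questions mentioned above.

Part (A) combines two known ideas.
We fold the matrix along its symmetries, in the spirit of the core--assembly reduction of~\cite{Mad}, and apply the factor theorem of Lov\'asz~\cite{Lov} to the resulting bidirected system.
Bidirected systems were already used in~\cite{Mad} for quarter-turn symmetric ASMs.

Part (C) needs a different argument, because integer hulls of bidirected systems may lack the integer decomposition property.
We pass to the corner sums of Robbins and Rumsey~\cite{RR} and assign an arc of a circle to each fractional corner sum.
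A point moving around the circle then decides which sums are rounded up.
The arcs can be placed consistently because a simple closed curve winds at most once around the center of the matrix.
This construction is related to Minty's use of potentials in graph coloring~\cite{Min}, to Gerards' orientations in which every circuit has imbalance at most one~\cite{Ger}, and to Gijswijt's work on integer decomposition and circular arcs~\cite{Gij}.

Section~\ref{sec:bidir} collects what we need about bidirected systems.
Parts (A) and (B) are proved in Section~\ref{sec:exist}, and Parts (C) and (D) in Section~\ref{sec:icp}.
Section~\ref{sec:special} treats special classes.
There we also give a linear-size network for the segment-bounded matrices of~\cite{BFMT}, for which that paper found no flow model.

\subsection{Preliminaries}

For a function $x$ and a finite set $Z$, let $\wt x(Z)\coloneqq\sum[x(s):s\in Z]$.
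The characteristic vector and the complement of $Z$ are denoted by $\chi_Z$ and $\ol Z$.
All bounds are integers, except that a lower bound may be $-\infty$ and an upper bound may be $+\infty$.
A {\bf line} of a matrix is a row or a column, and we assume that $n\ge2$.
Besides $\mathcal I$ and $\mathcal D$, the symmetries of the square are the reflection in the antidiagonal, the reflections $\mathcal V$ and $\mathcal H$ in the vertical and horizontal axes, the half-turn, and the two quarter-turns.

An integral polyhedron $P$ has the {\bf integer decomposition property} if, for each positive integer $k$, every integer vector $z\in kP$ can be written as $z=\sum\mu_iz_i$ with integer vectors $z_i\in P$ and positive integers $\mu_i$ of sum $k$.
It has the {\bf integer Carath\'eodory property} if the $z_i$ can be chosen affinely independent.
A decomposition is {\bf sign-consistent} in a coordinate $s$ if each $z_i(s)$ is zero or has the sign of $z(s)$.

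A simplex with integer vertices $z_1,\dots,z_r$ is {\bf unimodular} if the vectors $z_i-z_1$ generate all integer vectors of their linear span.
Suppose that $z$ is integral and $z/k$ lies in such a simplex, with barycentric coordinates $\mu_i/k$.
Then $z-kz_1=\sum\mu_i(z_i-z_1)$ shows that the $\mu_i$ are integers.
Thus a polyhedron that is a union of unimodular simplices has the integer Carath\'eodory property.

The following result is due to Gijswijt and Regts~\cite{GR}.
The sign-consistency is obtained by adding sign constraints, as observed in~\cite[Proposition~1.1]{BFMT}.

\begin{proposition}\label{prop:GR}
A coordinate projection of a polyhedron defined by a totally unimodular matrix and an integer right-hand side has the integer Carath\'eodory property, and the decompositions can be chosen sign-consistent in every coordinate.
\FBOX
\end{proposition}

\section{Bidirected systems}\label{sec:bidir}

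A {\bf bidirected system} has the form
\begin{equation}\label{eq:bidir}
  Mz=d,\qquad l\le z\le u,
\end{equation}
where $d$ is integral, $l\le u$, and every column of $M$ has one or two non-zero entries, each equal to $\pm1$.
The rows of $M$ are the {\bf nodes}, forming a set $V$, and the columns are the {\bf edges}.
The {\bf ends} of an edge are the nodes where it is non-zero.
An edge with one end is a {\bf half-edge}, and we assume that each node carries at most one half-edge.
An edge $e$ is {\bf loose} if $l(e)<u(e)$.
For $C\subseteq V$, let $\delta(C)$ be the set of edges, including half-edges, with exactly one end in $C$.

Let $y\in\{0,\pm1\}^V$ and $c\coloneqq yM$.
Put $\kappa(e)\coloneqq u(e)$ if $c(e)>0$, and $\kappa(e)\coloneqq l(e)$ otherwise.
The {\bf capacity} of $y$ is
\[
  \capa(y)\coloneqq\sum\,[c(e)\kappa(e):c(e)\ne0]-yd\ \in\ \Z\cup\{+\infty\}.
\]
The {\bf components} of $y$ are the connected components of the graph induced by the loose edges on $\{v:y(v)=0\}$.
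Suppose that $\capa(y)$ is finite.
A component $C$ is {\bf odd} if it carries no loose half-edge and $\wt d(C)+\wt\kappa(\delta(C))$ is odd.
This sum is finite, since each edge in $\delta(C)$ is then either not loose or has $c(e)=\pm1$.
Let $q(y)$ be the number of odd components, and put $q(y)\coloneqq0$ when $\capa(y)=+\infty$.

\begin{lemma}\label{lem:max}
If $l$ and $u$ are finite, then $\capa(y)-q(y)$ is the maximum of
\begin{equation}\label{eq:max}
  yr-|\{v: y(v)=0,\ r(v)\text{ is odd}\}|,\qquad\text{where } r\coloneqq Mz-d,
\end{equation}
over all integer vectors $z$ with $l\le z\le u$.
\end{lemma}
\begin{proof}
For such a vector $z$ and for each component $C$, we have
\[
  \capa(y)-yr=\sum_e|c(e)|\,|z(e)-\kappa(e)|,\qquad
  \wt r(C)\equiv\wt d(C)+\wt z(\delta(C))\pmod 2.
\]
Let $C$ be an odd component on which $r$ takes only even values.
Then $z(e)\ne\kappa(e)$ for some $e\in\delta(C)$.
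This edge is loose, so it has a second end, at which $y$ is non-zero.
It therefore contributes at least $1$ to $\capa(y)-yr$, and it meets no other component.
Every other odd component contains a node counted in~\eqref{eq:max}.
Hence \eqref{eq:max} is at most $\capa(y)-q(y)$.

To attain equality, start from $z=\kappa$.
A loose edge with all its ends in one component has $c(e)=0$, so its value may be raised by $1$ without changing $yr$.
Doing so changes the parity of $r$ at its ends.
Using the edges of a spanning tree of each component, and a loose half-edge where there is one, we can make $r$ even on all components except at one node of each odd component.
\end{proof}

We use the theorem of Lov\'asz~\cite{Lov} in its capacitated form, see~\cite[Chapter~35]{Sch}.
Here $E[U]$ denotes the set of edges inside $U$, and $E[U,W]$ the set of edges between $U$ and $W$.

\begin{theorem}[Lov\'asz]\label{thm:Lovasz}
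Let $(V,E)$ be a graph, and let $l<u$ and $d_1\le d_2$ be finite integer-valued functions on $E$ and $V$, respectively.
There is an integer vector $z$ with $l\le z\le u$ and $d_1(v)\le\wt z(\delta(v))\le d_2(v)$ for all $v$ if and only if, for every partition $V=T\cup U\cup W$, the value
\[
  \wt d_2(U)-\wt d_1(W)+2\wt u(E[W])+\wt u(E[T,W])-2\wt l(E[U])-\wt l(E[T,U])
\]
is at least the number of components $C$ of the subgraph induced by $T$ for which $d_1=d_2$ on $C$ and $\wt d_2(C)+\wt u(E[C,W])+\wt l(E[C,U])$ is odd.
\FBOX
\end{theorem}

The extension to bidirected systems uses the standard subdivision of edges.
We include it because we need the condition on the original node set.

\begin{proposition}\label{prop:bidir}
The system \eqref{eq:bidir} has an integer solution if and only if $\capa(y)\ge q(y)$ for every $y\in\{0,\pm1\}^V$.
\end{proposition}
\begin{proof}
Replace the infinite bounds by $\pm R$.
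For large $R$, this affects neither solvability nor the values $\capa(y)$ and $q(y)$ of the vectors of finite capacity, and all other capacities exceed $|V|$.
So we may assume that all bounds are finite.
Necessity is the case $r=0$ of Lemma~\ref{lem:max}.

For sufficiency, suppose first that in each column with two non-zero entries these entries are equal.
Negating a variable does not change the maximum in Lemma~\ref{lem:max}, so we may assume that they equal $+1$.
Substitute the values of the edges that are not loose, and regard the remaining half-edges as slack variables.
We obtain the problem of Theorem~\ref{thm:Lovasz}, whose condition is $\capa(y)\ge q(y)$ for $y=\chi_W-\chi_U$.

In general, replace each edge $e$ with column $\chi_v-\chi_w$ by two edges $e',e''$ with the same bounds and with columns $\chi_v+\chi_t$ and $-\chi_t-\chi_w$, where $t$ is a new node and $d(t)=0$.
The new system is equivalent to the old one and is of the type just treated.
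If it has no integer solution, then the maximum of \eqref{eq:max} is negative for some vector $y^*$ on its nodes.
The vectors $z$ with $z(e')=z(e'')$ for all subdivided edges have $r=0$ at the new nodes.
Thus, for the restriction $y$ of $y^*$ to $V$, the maximum of \eqref{eq:max} in the old system is negative as well, that is, $\capa(y)<q(y)$.
\end{proof}

Linear optimization over the integer solutions of \eqref{eq:bidir} is the matching problem of Edmonds and Johnson~\cite{EJ}, and it is solvable in strongly polynomial time, see~\cite[Chapter~36]{Sch}.

\section{Prefix-bounded matrices with symmetries}\label{sec:exist}

\subsection{Line systems}

A {\bf line system} consists of a finite set $F$ of {\bf cells}, partitioned into totally ordered {\bf lines}, an involution $\tau$ of $F$, bounds $\Phi\le\Gamma$ on $F$, $\tau$-invariant bounds $f\le g$ on $F$, and two bounds $\alpha\le\beta$.
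Let $F_s$ be the prefix ending at the cell $s$ in its line.
A {\bf solution} is a vector $x\in\Z^F$ with
\[
  x\circ\tau=x,\qquad f\le x\le g,\qquad \alpha\le\wt x(F)\le\beta,\qquad
  \Phi(s)\le\wt x(F_s)\le\Gamma(s)\quad(s\in F).
\]

We encode this by a bidirected system on the node set $F\cup\{o\}$ with $d=0$.
Let $s^+$ be the successor of $s$ in its line, or the new node $o$ if $s$ is the last cell.
The edges are:
\begin{itemize}
\item for each cell $s$, a {\bf prefix edge} with column $\chi_s-\chi_{s^+}$ and bounds $\Phi(s),\Gamma(s)$;
\item for each orbit $\{s,\tau s\}$, an {\bf entry edge} with column $-\chi_{\{s,\tau s\}}$ and bounds $f(s),g(s)$, which is a half-edge when $\tau s=s$;
\item a half-edge with column $\chi_o$ and bounds $\alpha,\beta$.
\end{itemize}
If the entry edges carry the values of $x$, then $Mz=0$ says precisely that the prefix edge of $s$ carries $\wt x(F_s)$ and the half-edge at $o$ carries $\wt x(F)$.

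For $X\subseteq F$, define, as in~\cite{BFMT},
\[
  p^*(X)\coloneqq\sum\,[\Phi(t)-\Gamma(s^-)],\qquad b^*(X)\coloneqq\sum\,[\Gamma(t)-\Phi(s^-)].
\]
The sums run over the maximal segments $\{s,\dots,t\}$ of consecutive cells of a line that are contained in $X$.
Here $s^-$ is the predecessor of $s$, and $\Phi(s^-)=\Gamma(s^-)\coloneqq0$ if there is none.
For disjoint $X,Y\subseteq F$ and $i\in\{0,\pm1\}$, let
\[
  \psi(X,Y)\coloneqq\wt g(\tau Y-X)-\wt f(X-\tau Y),\qquad q_i(X,Y)\coloneqq q(\chi_X-\chi_Y+i\chi_o).
\]

\begin{theorem}\label{thm:line}
A line system has a solution if and only if, for all disjoint $X,Y\subseteq F$,
\begin{align}
  b^*(X)-p^*(Y)+\psi(X,Y)&\ge q_0(X,Y),\label{eq:c0}\\
  \beta-p^*(\ol X)-p^*(Y)+\psi(X,Y)&\ge q_1(X,Y),\label{eq:cplus}\\
  b^*(X)+b^*(\ol Y)-\alpha+\psi(X,Y)&\ge q_{-1}(X,Y).\label{eq:cminus}
\end{align}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:bidir}, it suffices to show that the left-hand sides are the capacities of $y=\chi_X-\chi_Y+i\chi_o$ for $i=0,1,-1$.

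The entry edge of $\{s,\tau s\}$ has $c=-y(s)-y(\tau s)$, or $c=-y(s)$ if $\tau s=s$.
So the entry edges contribute $\psi(X,Y)$.
The half-edge at $o$ contributes $0$, $\beta$, or $-\alpha$, respectively.

The prefix edge of $s$ has $c=y(s)-y(s^+)$, which is unchanged if a constant is added to $y$.
For $Z\subseteq F$, the prefix edges contribute $b^*(Z)$ to the capacity of $\chi_Z$, and $-p^*(Z)$ to that of $-\chi_Z$.
In the three cases, $y-i$ equals
\[
  \chi_X-\chi_Y,\qquad-\chi_{\ol X}-\chi_Y,\qquad\chi_X+\chi_{\ol Y}.
\]
As $X$ and $Y$ are disjoint, the two summands never give opposite signs to the same prefix edge.
Hence their contributions add up.
\end{proof}

\subsection{Folding a matrix}\label{sec:fold}

Fix $G$ and a set of $G$-admissible bounds.
A {\bf flag} is a pair consisting of a position and one of the two lines through it.
Let $G_0$ be the subgroup of $G$ taking rows to rows, and let $w(s)\in\{1,2,4\}$ be the order of the stabilizer of the position $s$ in $G_0$.
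Thus $w(s)=1$ unless $n$ is odd and $s$ lies in the middle row or column.
We rewrite the conditions on a $G$-invariant integer matrix $A$ in four steps, each of which is an equivalence.

\medskip\noindent{\bf Step 1.}
Choose one representative from each $G$-orbit of lines.
Every line of $A$ is a copy of its representative, read forwards or backwards.
The latter occurs only if $G\not\subseteq\{\mathcal I,\mathcal D\}$.
In that case the line sums are prescribed, so a bound on a suffix is a bound on the complementary prefix.
We can therefore move all prefix bounds to the representatives, keeping the tightest ones.
We also replace the entry bounds by the tightest ones in each orbit of positions.

\medskip\noindent{\bf Step 2.}
Suppose that some element of $G$ reverses a representative, whose prescribed sum is $T$.
Then this line of $A$ is a palindrome.
Let $S_j$ be its $j$-th prefix sum and let $\nu\coloneqq\lfloor n/2\rfloor$.
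The condition on its sum reads
\begin{equation}\label{eq:pal}
  2S_\nu=T\quad(n\text{ even}),\qquad 2S_\nu+A(s)=T\quad(n\text{ odd, $s$ the middle position}).
\end{equation}
Given this, $S_{n-j}=T-S_j$, so its other prefix bounds become bounds on $S_1,\dots,S_\nu$.
We keep the first $\lceil n/2\rceil$ flags of such a line, and all flags of the other representatives.

The kept flags are our cells, and they represent each $G$-orbit of flags exactly once.
Since a position lies on two lines, each orbit of positions occurs in one or two cells.
In the first case $\tau$ fixes the cell, and in the second it exchanges the two cells.

\medskip\noindent{\bf Step 3.}
The line sums determine $A(s)$ modulo $w(s)$.
Indeed, if $w(s)=2$, then $s$ is the middle of a line reversed by an element of $G$, and \eqref{eq:pal} gives the parity of $A(s)$.
If $w(s)=4$, then $s$ is the center and the other positions of the middle row have $w=2$.
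The parity of $S_\nu$ in this row is thus known, and \eqref{eq:pal} gives $A(s)$ modulo $4$.
For each orbit of positions fix a residue $\rho(s)$ obtained in this way, with $\rho(s)=0$ if $w(s)=1$, and substitute
\begin{equation}\label{eq:subst}
  A(s)=w(s)x(s)+\rho(s),\qquad x(s)\in\Z.
\end{equation}

An element of $G_0$ fixing a position of a line either fixes that line pointwise or reverses it.
Hence $w$ is constant along each line, except that it doubles at the middle of a reversed line.
Consequently every remaining condition, including \eqref{eq:pal}, bounds a positive multiple of a single entry or a single prefix sum of $x$.
We divide by this multiple and round the bounds inwards.

\medskip\noindent{\bf Step 4.}
If $G=\{\mathcal I,\mathcal D\}$, then $\wt x(F)$ is the total sum of $A$ and receives its bounds.
If $G=\{\mathcal I\}$, then it is twice the total sum and receives the doubled bounds.
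In all other cases the total sum is determined by the row sums.
We compare it with its bounds and leave $\wt x(F)$ unrestricted.

\medskip
We call the bounds {\bf consistent} if these steps produce no empty interval and no false condition on constants.
The result is then a line system, the {\bf folded system}, and \eqref{eq:subst} is an affine bijection between its solutions and the $G$-invariant feasible matrices.
Theorem~\ref{thm:line} and the algorithm quoted at the end of Section~\ref{sec:bidir} now give Theorem~\ref{thm:main}(A).

\begin{theorem}\label{thm:exist}
For $G$-admissible bounds, a $G$-invariant feasible matrix exists if and only if the bounds are consistent and the folded system satisfies \eqref{eq:c0}--\eqref{eq:cminus}.
A linear cost can be minimized over these matrices in strongly polynomial time.
\FBOX
\end{theorem}

\begin{remark}
For $G=\{\mathcal I\}$, the cells form a row copy and a column copy of the matrix.
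In \eqref{eq:c0}, take $X$ inside one copy and $Y$ inside the other, and in \eqref{eq:cplus} and \eqref{eq:cminus} take $Y=\ol X$.
With right-hand side $0$, these are the four inequalities of~\cite[Theorem~5.6]{BFMT}, the last two multiplied by $2$.
So the parity terms are redundant for the trivial group.
They are needed in general: in the $3\times3$ example of the Introduction, $X=Y=\emptyset$ gives left-hand side $0$ in \eqref{eq:c0}, while the nine cells form an odd component.
$\bullet$
\end{remark}

\subsection{Bounds that are not admissible}

Imposing both prefix and suffix bounds leads to an NP-complete problem~\cite[Section~5]{BFMT}.
The next theorem, which is Theorem~\ref{thm:main}(B), shows that every symmetry other than $\mathcal I$ and $\mathcal D$ has the same effect.

\begin{theorem}
If $G\not\subseteq\{\mathcal I,\mathcal D\}$, then deciding whether a $G$-invariant feasible matrix exists is NP-complete, even if all entry bounds are $0$ or $1$.
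\end{theorem}
\begin{proof}
The problem is an integer program, so it is in NP.
After transposing the problem if necessary, we may assume that $G$ contains $\mathcal V$, the half-turn, or the reflection in the antidiagonal.

We reduce from three-dimensional matching~\cite{Kar}.
Given disjoint $t$-element sets $W_1,W_2,W_3$ and $m$ triples in $W_1\times W_2\times W_3$, we have to select triples covering each element exactly once.
Let $n\coloneqq2(m+3t)$.
Assign the first $m$ rows to the triples, and columns $m+1,\dots,m+3t$ to the elements of $W_1,W_2,W_3$, in this order.
Let $Z$ be the set of positions corresponding to incidences.
It lies strictly above the diagonal in the upper-left quadrant, so its images under $G$ are pairwise disjoint.
Allow the values $0,1$ on these images, and only $0$ elsewhere.
The invariant matrices within these entry bounds correspond to the $(0,1)$-labelings of $Z$.

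Let $x_1,x_2,x_3$ be the labels in the row of a triple.
If $\mathcal V\in G$, this row reads $x_1,x_2,x_3,x_3,x_2,x_1$ apart from forced zeros, and we prescribe the prefix sum $x_1+x_2+2x_3=2$.
Otherwise the row reads $x_1,x_2,x_3$, one of its images reads $x_3,x_2,x_1$, and we prescribe the prefix sums $x_1+x_2=1$ and $x_3+x_2=1$.
In both cases exactly two labelings of the row remain, and they are complementary.
Call the triple selected if $x_1=1$.

In the column of an element, the sum of the first $m$ entries counts either the selected or the unselected triples containing that element, depending only on its class $W_i$.
Prescribe this sum so that exactly one selected triple contains the element.
The $G$-invariant feasible matrices now correspond to the required selections.
\end{proof}

\section{The integer Carath\'eodory property}\label{sec:icp}

\subsection{Rounding on a circle}

Let $(N,E)$ be a digraph with $N\ne\emptyset$, possibly with loops and parallel arcs.
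Let $\omega:E\to\Z$ and $\sigma:E\to\{\pm1\}$.
The {\bf slack} of a vector $\eta\in\R^N$ on an arc $e=uv$ is
\begin{equation}\label{eq:slack}
  \slk_e(\eta)\coloneqq\sigma(e)\bigl(\eta(u)-(-1)^{\omega(e)}\eta(v)\bigr).
\end{equation}
For a circuit $C$ of the underlying undirected graph, traversed in either direction, let $\omega(C)$ be the sum of $\omega$ on its forward arcs minus the sum on its backward arcs.

\begin{lemma}\label{lem:circle}
Let $\xi\in(-\frac12,\frac12)^N$ have non-negative slacks, and suppose that
\begin{equation}\label{eq:circ}
  \sum\,[\slk_e(\xi):e\in C]\ge|\omega(C)|\qquad\text{for every circuit }C.
\end{equation}
Then $\xi$ is a convex combination of vectors $\eta_1,\dots,\eta_r\in\{\pm\frac12\}^N$ with non-negative slacks, such that the matrix with rows $\eta_{i+1}-\eta_i$ $(1\le i<r)$ has a minor of order $r-1$ equal to $\pm1$.
\end{lemma}
\begin{proof}
Give each arc $e=uv$ the length $\slk_e(\xi)-\omega(e)$, and add a reverse arc of length $\slk_e(\xi)+\omega(e)$.
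By the assumptions, no directed cycle has negative length.
In each connected component choose a root $v_0$, and let $\pi(v)$ be $\xi(v_0)$ plus the distance from $v_0$ to $v$.
Then
\begin{equation}\label{eq:pot}
  |\Delta_e|\le\slk_e(\xi),\qquad\text{where }\Delta_e\coloneqq\pi(v)-\pi(u)+\omega(e)\text{ for }e=uv.
\end{equation}
Equality holds on a spanning tree of each component, namely on a shortest-path tree.

For $v\in N$ and $j\in\Z$, define the {\bf breakpoints}
\[
  t_j(v)\coloneqq\tfrac12\bigl(\pi(v)+j-(-1)^j\xi(v)\bigr).
\]
We have $t_{j+1}(v)-t_j(v)=\frac12+(-1)^j\xi(v)>0$ and $t_{j+2}(v)=t_j(v)+1$.
Also, $t_0(v_0)=0$ for each root.
For $t\in\R$, let
\[
  \eta^t(v)\coloneqq\tfrac12(-1)^j\qquad\text{if }t_j(v)\le t<t_{j+1}(v).
\]
The function $t\mapsto\eta^t$ has period $1$, and its mean value is $\xi$.

We claim that every $\eta^t$ has non-negative slacks.
For $e=uv$, the definitions give
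\begin{equation}\label{eq:break}
  t_{j+\omega(e)}(v)-t_j(u)=\tfrac12\bigl(\Delta_e+(-1)^j\sigma(e)\slk_e(\xi)\bigr).
\end{equation}
The functions $\eta^t(u)$ and $(-1)^{\omega(e)}\eta^t(v)$ are positive exactly on the intervals
\[
  [\,t_j(u),t_{j+1}(u))\qquad\text{and}\qquad[\,t_{j+\omega(e)}(v),t_{j+1+\omega(e)}(v))\qquad(j\text{ even}),
\]
respectively.
By \eqref{eq:pot} and \eqref{eq:break}, the first interval contains the second if $\sigma(e)=1$, and the second contains the first if $\sigma(e)=-1$.
This proves the claim.

Modulo $1$, the breakpoints form a set $B$ of $r$ points on the circle $\R/\Z$.
Let $\eta_1,\dots,\eta_r$ be the values of $\eta^t$ on the consecutive intervals between them.
Then $\xi$ is a convex combination of these vectors.

Form a digraph on $B$ that has, for each $v\in N$, an arc $a_v$ from $t_0(v)$ to $t_1(v)$.
When $t$ passes a point of $B$, the coordinate $\eta^t(v)$ increases by $1$ if this point is the tail of $a_v$, decreases by $1$ if it is the head, and is unchanged otherwise.
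Thus the vectors $\eta_{i+1}-\eta_i$ are all but one of the rows of the node-arc incidence matrix of this digraph.

This digraph is weakly connected.
Indeed, if $e=uv$ gives equality in \eqref{eq:pot}, then \eqref{eq:break} vanishes for $j=0$ or for $j=1$, so $a_u$ and $a_v$ have a common end.
Moreover, the arcs belonging to the roots all start at $0$.
The columns of a spanning tree therefore give the required minor.
\end{proof}

\subsection{Matrices without entry bounds}

The {\bf corner sums} of a matrix $A$ are the numbers
\[
  h_A(i,j)\coloneqq\sum\,[A(i',j'):i'\le i,\ j'\le j],\qquad(i,j)\in\Lambda\coloneqq\{0,\dots,n\}^2.
\]
We regard the positions of $A$ as unit squares and $\Lambda$ as the set of their vertices, so that $G$ acts on $\Lambda$.
The next theorem is a stronger form of Theorem~\ref{thm:main}(C).

\begin{theorem}\label{thm:cover}
Suppose that the bounds are $G$-admissible and that no entry bounds are imposed.
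Then every point $A^*\in P_G$ lies in a unimodular simplex whose vertices are $G$-invariant feasible matrices $A$ with $\lfloor h_{A^*}\rfloor\le h_A\le\lceil h_{A^*}\rceil$.
The same holds if arbitrary bounds on the corner sums are added to the definition of feasibility.
\end{theorem}
\begin{proof}
{\bf Corner sums.}
The linear map $A\mapsto h_A$ is a bijection onto the functions on $\Lambda$ that vanish on the top and left sides, and it preserves integrality in both directions.
A prefix sum is the difference of the values of $h_A$ at two neighboring points of $\Lambda$, and the total sum is $h_A(n,n)$.
Thus feasibility is expressed by integer bounds on single values of $h$ and by inequalities
\begin{equation}\label{eq:diff}
  h(v)-h(u)\le c\qquad(u,v\text{ neighbors},\ c\in\Z).
\end{equation}

For $\gamma\in G$, let $\eps(\gamma)\coloneqq-1$ if $\gamma$ is $\mathcal V$, $\mathcal H$, or a quarter-turn, and let $\eps(\gamma)\coloneqq1$ otherwise.
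This is a homomorphism.
Call $h$ {\bf equivariant} if $h(\gamma v)=\eps(\gamma)h(v)$ for all $\gamma\in G$ and $v$.
If $G\subseteq\{\mathcal I,\mathcal D\}$, then $A$ is $G$-invariant if and only if $h_A$ is equivariant.
For the other groups, subtract a fixed $G$-invariant feasible matrix from all matrices and shift the bounds accordingly, so that all line sums become $0$.
A point $v\in\Lambda$ then splits $A$ into four blocks, of which the upper-left and lower-right ones have sum $h_A(v)$ and the other two have sum $-h_A(v)$.
Hence invariance of $A$ is again equivalent to equivariance of $h_A$.

\medskip\noindent{\bf Active inequalities.}
Let $h^*\coloneqq h_{A^*}$, and let $K$ be the set of points where $h^*$ is not an integer.
If $K=\emptyset$, then $A^*$ itself is feasible and we are done.
Otherwise define on $K$
\[
  h^\circ\coloneqq\lfloor h^*\rfloor+\tfrac12,\qquad\xi\coloneqq h^*-h^\circ.
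\]
Both functions are equivariant, and $|\xi|<\frac12$.
Call an inequality \eqref{eq:diff} {\bf active} if $u,v\in K$ and $h^\circ(v)-h^\circ(u)=c$.
If $h=h^\circ+\eta$ on $K$, then the slack $c-h(v)+h(u)$ of an active inequality equals $\eta(u)-\eta(v)$.

Let $h$ be any integer function with $\lfloor h^*\rfloor\le h\le\lceil h^*\rceil$.
It satisfies the bounds on single values, and also each inequality \eqref{eq:diff} in which $u$ or $v$ lies outside $K$.
For an inactive inequality with $u,v\in K$, the integer $h^\circ(v)-h^\circ(u)$ is smaller than $c+1$ and different from $c$.
It is thus at most $c-1$, so $h$ satisfies this inequality as well.
Only equivariance and the active inequalities remain to be ensured.

\medskip\noindent{\bf The quotient digraph.}
No point of $K$ is fixed by an element with $\eps=-1$, since $h^*$ vanishes at such a point.
Hence, if $N$ is a set of representatives of the $G$-orbits in $K$, every vector on $N$ extends uniquely to an equivariant function on $K$.
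We shall choose $N$ and form a digraph on it with one arc for each active inequality, joining the representatives of its two points.
We shall also choose $\sigma$ and $\omega$ so that the slack of this inequality is given by \eqref{eq:slack} for equivariant $\eta$, and
\begin{equation}\label{eq:wind}
  |\omega(C)|\le1\qquad\text{for every circuit }C.
\end{equation}

{\bf Case 1.} $\eps\equiv1$.
Take any $N$, and let $\sigma\equiv1$ and $\omega\equiv0$.

{\bf Case 2.} $G$ contains $\mathcal V$ or $\mathcal H$.
The axis of such a reflection $\gamma\in G$ contains no point of $K$.
Nor does it separate the two points of an active inequality.
Otherwise these points would be $u$ and $\gamma u$, and the slack would be $2\eta(u)$.
For each invariant feasible matrix this is a non-negative odd integer, so $2\xi(u)\ge1$ by convexity, a contradiction.

Place the origin at the center of the square.
Define the sign of a point of $K$ as the sign of its horizontal coordinate if $G=\{\mathcal I,\mathcal V\}$, of its vertical coordinate if $G=\{\mathcal I,\mathcal H\}$, and of the product of its coordinates if $G$ contains both reflections.
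Each $\gamma\in G$ multiplies this sign by $\eps(\gamma)$, and the two points of an active inequality have the same sign.
Choose representatives of positive sign, let $\sigma(e)$ be the common sign of the two points, and let $\omega\equiv0$.

{\bf Case 3.} $G$ is generated by a quarter-turn $\theta$.
This is the only remaining group.
Identify the plane with $\mathbb C$ so that the center is $0$ and $\theta$ is the multiplication by $\sqrt{-1}$.
The center is not in $K$.
Let $N$ consist of the points of $K$ with argument in $[0,\pi/2)$.
Consider an active inequality with slack $\eta(u')-\eta(v')$.
Let $u,v\in N$ represent $u',v'$, and write $u'=\gamma u$.
Follow the argument continuously along the grid edge from $u$ to $\gamma^{-1}v'$.
It ends at the value $\arg v+\omega(e)\pi/2$, which defines the integer $\omega(e)$.
Then $v'=\gamma\theta^{\omega(e)}v$, so the slack is given by \eqref{eq:slack} with $\sigma(e)\coloneqq\eps(\gamma)$.

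The map $\zeta\mapsto\zeta^4$ identifies exactly the points of each $G$-orbit, and no non-trivial rotation maps a grid edge to itself.
Thus the grid edges that avoid the center are mapped onto the edges of a graph drawn without crossings in $\mathbb C-\{0\}$.
A circuit $C$ of our digraph traces a closed curve in this drawing, with winding number $\omega(C)$ around $0$.
This curve is either simple, or runs along a single edge and back.
In both cases its winding number is $0$ or $\pm1$, which proves \eqref{eq:wind}.

\medskip\noindent{\bf Rounding.}
For an invariant feasible matrix $A$, the vector $\eta=h_A-h^\circ$ has values in $\frac12+\Z$.
Its slacks are non-negative integers, and
\[
  \slk_e(\eta)\equiv\eta(u)-\eta(v)+\omega(e)\pmod2\qquad\text{for }e=uv.
\]
Their sum around a circuit $C$ therefore has the parity of $\omega(C)$, and by \eqref{eq:wind} it is at least $|\omega(C)|$.
By convexity, $\xi$ has non-negative slacks and satisfies \eqref{eq:circ}.

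Apply Lemma~\ref{lem:circle} and extend the vectors $\eta_i$ equivariantly to $K$.
Let $h_i$ be equal to $h^\circ+\eta_i$ on $K$ and to $h^*$ elsewhere.
These are the corner sums of $G$-invariant feasible matrices, and $h^*$ is a convex combination of them.
The minor $\pm1$ shows that the vectors $h_{i+1}-h_i$ are linearly independent and, by Cramer's rule, that they generate all integer vectors of their span.
Hence the simplex is unimodular.
\end{proof}

\subsection{Matrices with entry bounds}

It remains to prove Theorem~\ref{thm:main}(D).
Recall that $G_0$ consists of the elements of $G$ taking rows to rows.

\begin{theorem}
{\bf (A)} If $G=G_0$, then $P_G$ has the integer Carath\'eodory property for all $G$-admissible bounds.
The decompositions can be chosen sign-consistent at all positions with $w(s)=1$, and thus everywhere if $n$ is even.

\smallskip\noindent{\bf (B)} If $G\ne G_0$, then there are $G$-admissible bounds for which $P_G$ does not even have the integer decomposition property.
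\end{theorem}
\begin{proof}
(A) The trivial group is covered by~\cite[Corollary~5.4]{BFMT}, so assume that $G$ is non-trivial and $P_G\ne\emptyset$.
The line sums are then prescribed.
In the folded system, every orbit of $\tau$ consists of a row flag and a column flag.
After these two cells are identified, the constraints are bounds on the members of two laminar families.
The incidence matrix of the union of two laminar families is totally unimodular by a theorem of Edmonds, see~\cite[Theorem~41.11]{Sch}.
So the real solutions form an integral polyhedron $Q$, and \eqref{eq:subst} maps $Q$ bijectively onto $P_G$.

Let $A\in kP_G$ be integral, and let $A_0$ be an invariant feasible matrix.
The matrix $A-kA_0$ is invariant and has zero line sums, so Step~3 of the folding shows that its entry at $s$ is divisible by $w(s)$.
Hence $x\coloneqq(A-k\rho)/w$ is an integer vector of $kQ$.
Decompose $x$ by Proposition~\ref{prop:GR} and apply \eqref{eq:subst} to the summands.
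This preserves affine independence, and it does not change the coordinates with $w(s)=1$.

(B) Our example bounds only entries and line sums, so we may replace $G$ by a conjugate subgroup.
Thus we assume that $G$ contains $\mathcal D$ or a quarter-turn.
Let $n\coloneqq20$, number the vertices of the Petersen graph by $1,\dots,10$, and let $Z$ consist of the positions $(i,j)$ for which $i<j$ and $ij$ is an edge.
The images of $Z$ under $G$ are pairwise disjoint.
Allow the values $0,1$ on these images, and only $0$ elsewhere.
The invariant matrices within these bounds correspond to the subgraphs of the Petersen graph.

For $i\le10$, the sum of row $i$ is the degree of vertex $i$ in the subgraph, or twice this degree if $|G|=8$.
Every other line is an image of one of these rows or is identically zero.
We can therefore prescribe the line sums so that the invariant feasible matrices correspond to the perfect matchings.
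Each edge of the Petersen graph lies in two of its six perfect matchings, so the matrix of the whole graph belongs to $3P_G$.
It is not a sum of three invariant feasible matrices, since the Petersen graph is not $3$-edge-colorable.
\end{proof}

\section{Special classes}\label{sec:special}

\subsection{Alternating sign matrices}

The bounds defining ASMs prescribe all line sums and need no entry bounds.
They are therefore $G$-admissible for every $G$, and Theorem~\ref{thm:cover} answers the questions left open in~\cite{Mad}.

\begin{corollary}
For every $n$ for which it is non-empty, the polytope of $n\times n$ quarter-turn symmetric ASMs is covered by unimodular simplices.
In particular, it has the integer Carath\'eodory property and the integer decomposition property.
\FBOX
\end{corollary}

A matrix $A$ is a {\bf subordinate} of a $(0,\pm1)$-matrix $X$ if it arises from $X$ by erasing some non-zero entries.
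For an integer matrix $A$, this is expressed by the entry bounds $\min\{X,0\}\le A\le\max\{X,0\}$.
So the question of Brualdi and Dahl has an answer in each symmetry class.

\begin{corollary}
For every $G$, Theorem~\ref{thm:exist} characterizes the $(0,\pm1)$-matrices that have a $G$-invariant ASM as a subordinate.
Such a subordinate with the largest or the smallest number of $-1$ entries can be found in polynomial time.
\end{corollary}
\begin{proof}
On the subordinates of $X$, the number of $-1$ entries is the linear function $-\sum[A(s):X(s)=-1]$.
\end{proof}

\subsection{Segment-bounded matrices}

In a {\bf segment-bounded matrix}, each line has an interval $[\lambda,\mu]$ that must contain the sum of every segment of consecutive entries of the line.
The entries and line sums may be bounded in addition.
These matrices are handled in~\cite[Section~5]{BFMT} by generalized polymatroids, with the comment that network flows do not seem to apply.
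When the bounds are finite, the polytope of one line, completed by a slack coordinate, is a polypositroid in the sense of Lam and Postnikov~\cite{LP}.
By an observation of Postnikov reported in~\cite{LS}, it then has some network representation.
We give an explicit one of linear size.

\begin{theorem}
The convex hull of the $m\times n$ integer segment-bounded matrices is a coordinate projection of a circulation polyhedron with integer bounds and $O(mn)$ arcs.
Hence it has the sign-consistent integer Carath\'eodory property.
The symmetric segment-bounded matrices are the projections of the integer solutions of a bidirected system with $O(n^2)$ edges.
\end{theorem}
\begin{proof}
Consider one line $x_1,\dots,x_t$.
If $\lambda\ge0$, then its segment bounds say that each entry is at least $\lambda$ and the line sum is at most $\mu$.
The case $\mu\le0$ is analogous, and there is no condition if both bounds are infinite.
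In these cases we represent the line by a single node.

Otherwise, negating all variables of the line if necessary, we may assume that $0<\mu\le-\lambda$ and that $\mu$ is finite.
We claim that the segment bounds hold if and only if there are numbers $r_0,\dots,r_t$ and $z_1,\dots,z_t$ with
\begin{equation}\label{eq:seg}
  r_j=r_{j-1}+x_j+z_j,\qquad0\le r_j\le\mu,\qquad z_j\ge0,\qquad\sum z_j\le-\lambda-\mu.
\end{equation}
If \eqref{eq:seg} holds, then $x_{i+1}+\dots+x_j=r_j-r_i-(z_{i+1}+\dots+z_j)$ lies in $[\lambda,\mu]$.
Conversely, let $S_0=0,S_1,\dots,S_t$ be the prefix sums, let $S$ be their maximum, and put
\[
  L_j\coloneqq\min\{S_0,\dots,S_j,S-\mu\},\qquad r_j\coloneqq S_j-L_j,\qquad z_j\coloneqq L_{j-1}-L_j.
\]
The first three conditions follow, using $S_j-S_i\le\mu$ for $i\le j$.
The sum $\sum z_j=L_0-L_t$ is either $0$ or at most $S-\mu-\min_jS_j$.
Since any two prefix sums differ by at most $-\lambda$, the last condition holds too.

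The system \eqref{eq:seg} describes a flow.
Take a directed cycle through a root and nodes $1,\dots,t$, whose arcs carry $r_0,\dots,r_t$.
Add a node that receives $\sum z_j$ from the root and sends $z_j$ to node $j$.
If each node $j$ receives $x_j$ from outside, then the root emits the line sum.

Use this network for each column, and its reverse for each row.
For each entry, add an arc from its node in the row network to its node in the column network.
Finally, add one node that receives the column sums and supplies the row sums.
The bounds on entries and line sums are imposed on the added arcs.
The resulting circulation polyhedron is integral, so its projection to the entry arcs is the required convex hull, and Proposition~\ref{prop:GR} applies.

For symmetric matrices, give row $i$ the tighter of the bounds of row $i$ and column $i$, and use only the networks of the rows.
Let the variable $A(i,j)=A(j,i)$ enter the networks of both rows $i$ and $j$, and let the diagonal entries and the row sums be half-edges.
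A line represented by a single node is first expanded into a star with unrestricted arcs, so that no node carries two half-edges.
This is a bidirected system.
\end{proof}

\end{document}
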